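# On the Memory and Predictability of Definite Iterated Belief Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng, Long, Sioutis and Zhou gave postulates that single out one operator for revising belief algebras. We ask how much of a belief algebra this operator really uses when the agent starts from ignorance and every piece of evidence is a satisfiable propositional formula. We show that such formulas can write, read and erase an addressable memory of exponential size. Over $\nu$ variables and $n=2^\nu$ worlds, this has three consequences. First, reporting the agent's beliefs exactly along arbitrarily long sequences of formulas takes $\Theta(2^n/\sqrt n)$ bits of memory. Second, repeating a suitable list of $O(\nu)$ formulas of size $O(\nu)$ makes the beliefs cycle with period $2^{\Theta(2^n/\sqrt n)}$. This is triply exponential in $\nu$, and optimal up to the constant in the exponent. Third, deciding whether a repeated list ever makes the agent believe a given formula is 2-EXPSPACE-complete. Our lists contain conflicting formulas. This is necessary for cycling, since the belief algebra always converges under jointly satisfiable evidence.

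## 1 Introduction

An agent that operates for a long time receives many reports, and often hears the same ones again. A traffic controller, for instance, may poll a fixed list of sources that disagree with one another. The AGM theory [Alchourrón et al., 1985] and its iterated extension [Darwiche and Pearl, 1997] constrain how such an agent should respond, but leave the operator open. Meng et al. [2025] remove this freedom. They represent states and evidence as *belief algebras*, which are preference relations on sets of worlds, and prove that their postulates determine the result of every revision.

**Motivation.** Each belief algebra has a *backbone*, a ranking of the worlds that carries its main preferences. A ranking of $n$ worlds takes $O(n\log n)$ bits, whereas a belief algebra can take exponentially many. The extra structure already appears in the most traditional setting, since revising a ranking by one formula need not give a ranking. It is natural to ask what becomes of this structure when the step is iterated. How much can ordinary formulas put into it, and how much of that can later affect what the agent believes?

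The question bears on two aims of Meng et al. They propose the operator as a predictable method of revision, and they hope to reduce its cost, which is exponential in the number of worlds. If formulas reached only a few belief algebras, or if most differences between these were unobservable, a small implementation would exist.

**Contributions.** We show that formulas alone make use of the full information capacity of belief algebras, up to a constant factor. After reserving a constant number of worlds, we give fixed sequences of formulas that act as the instructions of a computer. Its memory is addressed by *sets* of worlds. With these instructions, one short list of formulas, repeated forever, makes an initially ignorant agent simulate a Turing machine with $\Theta(2^n/\sqrt n)$ tape cells (Theorem 2). We derive matching upper and lower bounds on

- the memory that an exact implementation needs (Theorem 3);
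- the logarithm of the longest period of beliefs under a repeated list (Theorem 4);
- the complexity of predicting those beliefs (Theorem 5).

We also show that cycling disappears if the formulas are jointly satisfiable, or if the prior and the evidence are rankings.

**Organization.** Section 2 reviews related work and Section 3 recalls the operator. Section 4 describes revision by a formula in terms of rules. Section 5 builds the memory, and Section 6 programs it. Section 7 derives and discusses the bounds, and Section 8 concludes.

## 2 Related Work

Belief algebras were introduced by Meng et al. [2015]. They correspond to path-independent choice functions [Aizerman and Malishevski, 1981], whose links with convex geometries and preferential reasoning are known [Koshevoy, 1999; Marti and Pinosio, 2020]. Our Lemmas 1 and 2 adapt this material, and our rules are a form of the precedence descriptions of antimatroids [Korte et al., 1991]. Alekseev [1989] counted closure operators, and Echenique [2007] counted related classes of choice functions. Storing independent bits on the middle layer of the subset lattice is a standard device in such counts. The counts do not say which states revision can reach or tell apart.

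It is known that a ranking need not determine an agent's behaviour under iterated revision [Booth and Chandler, 2017]. Our notion of distinguishable states follows the strong equivalence of Schwind et al. [2022]. Liberatore [1997; 2023] studied the complexity of finite revision sequences and the size of states for operators on rankings. A deterministic operator whose state is a ranking has at most $n^n$ states, so none can reach the memory or period bounds proved here.

Two works are closest to ours in spirit. Baltag and Smets [2009] exhibit cycles under repeated upgrades, using sentences that refer to the agent's own beliefs. Our evidence is purely propositional. Sauerwald and Beierle [2022] show that Darwiche–Pearl revision is Turing complete. They construct an operator for each machine and encode its tape in unbounded numerical ranks. Here the operator is fixed by independent postulates, the state space is finite, and the whole program lies in the evidence. We know of no earlier bounds on the observable memory or the periods of this operator.

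## 3 Preliminaries

Let $W$ be the set of $n=2^\nu$ worlds over $\nu$ variables, and let $[\mu]$ be the set of models of $\mu$. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$.

### 3.1 Belief Algebras

**Definition 1** ([Meng et al., 2015]). A *belief algebra* $G$ is a relation $\gg$ on $2^W$ such that:

- (A0) $U\gg V$ implies $U\cap V=\emptyset$.
- (A1) $U\gg\emptyset$ iff $U\ne\emptyset$.
- (A2) $U\gg V$ implies $V\not\gg U$.
- (A3) If $U_1\supseteq U\gg V\supseteq V_1$ and $U_1\cap V_1=\emptyset$, then $U_1\gg V_1$.
- (A4) If $U_1\cup V_1=U_2\cup V_2$, $U_1\gg V_1$ and $U_2\gg V_2$, then $U_1\cap U_2\gg V_1\cup V_2$.

Belief algebras are closed under intersection. If some belief algebra contains $\Omega$, then $\operatorname{Gen}(\Omega)$ denotes the least one. The *ignorant* state $G_0$ contains only the pairs required by (A1).

The *backbone* of $G$ is the partition of $W$ into levels $U_1,U_2,\dots$ given by
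$$U_i=\bigcap\{U\subseteq W_i\mid U\gg W_i\setminus U\},\qquad W_i=W\setminus(U_1\cup\dots\cup U_{i-1}).$$
A world $x\in U_i$ has *rank* $\rho(x)=i$. We write $\min(X)$ for the set of worlds of least rank in $X$, with $\min(\emptyset)=\emptyset$, and put $X_{<x}=\{y\in X\mid\rho(y)<\rho(x)\}$. The agent *believes* $\varphi$ if $[\varphi]\gg[\neg\varphi]$, that is, if $U_1\subseteq[\varphi]$.

A total preorder on $W$ induces a *complete* belief algebra. In it, for disjoint $U$ and $V$, we have $U\gg V$ iff some world of $U$ strictly precedes every world of $V$. The complete belief algebra induced by the ranks of $G$ is $\operatorname{Com}(G)$.

### 3.2 The Definite Operator

Meng et al. [2025, Sections 6 and 7.1] prove that their postulates (RA1)–(RA6) force
$$G\bullet H=\operatorname{Gen}((G\cap G_*)\cup H).\tag{1}$$
Here $G_*$ is the complete belief algebra that orders worlds by their rank in $H$ and breaks ties by their rank in $G$.

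They represent a formula with a nonempty set $A$ of models by $G_A=\operatorname{Gen}(\{(A,W\setminus A)\})$. Its levels are $A$ and, if nonempty, $W\setminus A$. We abbreviate $G\bullet G_A$ to $G\bullet A$. All formulas used as evidence are satisfiable. When a finite list of formulas is repeated forever, one pass through the list is a *round*.

## 4 Exploring Revision by a Formula

We first replace the relation $\gg$ by a function. Let $X\neq\emptyset$. By (A1)–(A4), the family $\{U\subseteq X\mid U\gg X\setminus U\}$ contains $X$, omits $\emptyset$, and is closed under intersections and under supersets within $X$. Let $f_G(X)$ be its least member. For disjoint $U,V$ that are not both empty,
$$U\gg V\iff f_G(U\cup V)\subseteq U.\tag{2}$$

**Lemma 1.** *Equation (2) gives a bijection between belief algebras and the functions $f$ on nonempty subsets of $W$ such that $\emptyset\ne f(X)\subseteq X$ and, whenever $X\subseteq X'$:*

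- *(C1) $f(X')\cap X\subseteq f(X)$.*
- *(C2) If $f(X')\subseteq X$, then $f(X)\subseteq f(X')$.*

*Proof.* Let $f=f_G$ and $V=X\setminus f(X)$. By (A3), $X'\setminus V\gg V$, so $f(X')$ misses $V$. This is (C1). If $f(X')\subseteq X$, then (A3) gives $f(X')\gg X\setminus f(X')$, which is (C2).

Conversely, define $\gg$ from $f$ by (2). Axioms (A0), (A1), (A2) and (A4) are immediate. In the situation of (A3), condition (C2) gives $f(U\cup V_1)\subseteq U$. Then $f(U_1\cup V_1)$ misses $V_1$ by (C1). ∎

By (2), $G\subseteq G'$ iff $f_{G'}\subseteq f_G$ pointwise, and $f_{G\cap G'}=f_G\cup f_{G'}$. Also $U_i=f_G(W_i)$, so (C1) gives $\min(X)\subseteq f_G(X)$.

**Lemma 2.** *There are at most $2^{(1+o(1))\binom{n}{\lfloor n/2\rfloor}}$ belief algebras on $n$ worlds.*

*Proof.* Alekseev [1989] proved that the binary logarithm of the number of closure operators on an $n$-set is asymptotic to $\binom n{\lfloor n/2\rfloor}$. It therefore suffices to encode $G$ by a closure operator.

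Put $f=f_G$ and $\operatorname{cl}(U)=U\cup\{x\mid U\gg\{x\}\}$. This map is extensive, is monotone by (A3), and fixes $\emptyset$. For nonempty $U$ disjoint from $V$, (A3) and (C1) show that $U\gg V$ iff $V\subseteq\operatorname{cl}(U)$. So $\operatorname{cl}$ determines $G$.

For idempotence, suppose $\operatorname{cl}(U)\gg\{x\}$. By (2) and (C1), $f(\operatorname{cl}(U)+x)\subseteq f(\operatorname{cl}(U))\subseteq U$. Then $f(U+x)\subseteq U$ by (C2). Hence $x\in\operatorname{cl}(U)$, contrary to (A0). ∎

The next proposition eliminates $\operatorname{Gen}$ from (1).

**Proposition 1.** *Let $A\ne\emptyset$ and $T=\min(A)$, with ranks taken in $G$. Then*
$$f_{G\bullet A}(X)=\begin{cases}T&\text{if }T\subseteq X,\\ f_G(X)\cup\min(A\cap X)&\text{otherwise.}\end{cases}$$

*Proof.* The function of $G_*$ is $\min(A\cap X)$ when $A$ meets $X$, and $\min(X)$ otherwise. Hence $G\cap G_*$ has the function $g(X)=f_G(X)\cup\min(A\cap X)$. Let $h$ be the right-hand side of the statement. For all $X$ we have $T\cap X\subseteq h(X)\subseteq g(X)$.

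We check (C1) and (C2) for $h$. Let $X\subseteq X'$. If $T\not\subseteq X'$, then $h=g$ on both sets. If $T\subseteq X'$, then $h(X')=T$. In that case (C1) holds because $T\cap X\subseteq h(X)$, and (C2) holds because $T\subseteq X$ implies $h(X)=T$.

So $h$ defines a belief algebra. It contains $G\cap G_*$ since $h\subseteq g$, and it contains $G_A$ since $h(W)\subseteq A$. By (1), $h\subseteq f_{G\bullet A}$.

Conversely, $f_{G\bullet A}\subseteq g$ and $f_{G\bullet A}(W)\subseteq g(W)\cap A=T$. By (C2), $f_{G\bullet A}(X)\subseteq T$ whenever $T\subseteq X$. Thus $f_{G\bullet A}\subseteq h$. ∎

In particular, the new first level is $T$. Long sequences of revisions are easier to follow with rules.

**Definition 2.** A *rule* $P\to x$ has a *body* $P\subseteq W$ and a *head* $x\in W$. A set of rules *presents* $G$ if, for all $x\in X\subseteq W$, we have $x\in f_G(X)$ iff some rule $P\to x$ in the set has $P\cap X=\emptyset$.

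The rules $\emptyset\to x$ for $x\in W$ present $G_0$. By (C1), every $G$ is presented by the rules $W\setminus X\to x$ with $x\in f_G(X)$.

Since $U_i=f_G(W_i)$, ranks are computed by forward chaining. At step $i$, we derive every new head whose body was derived before step $i$. The rank of a world is the step at which it is derived.

**Corollary 1.** *Let $T=\min(A)$. From a presentation of $G$, we obtain one of $G\bullet A$ as follows, with ranks taken in $G$.*

1. *Replace each rule $P\to x$ by the rules $P+t\to x$ for $t\in T$.*
2. *Add the rules $A_{<x}\to x$ for $x\in A$.*

*Proof.* If $T\subseteq X$, the only resulting rules whose bodies miss $X$ are $\emptyset\to t$ for $t\in T$. Otherwise some $t\in T$ lies outside $X$. The rules in (1) then select $f_G(X)$ from $X$, and the rules in (2) select $\min(A\cap X)$. ∎

**Example 1.** Let $W=\{1,2,3,4\}$. The ranking $1\sim2\prec3\sim4$ is presented by $\emptyset\to1$, $\emptyset\to2$, $\{1,2\}\to3$ and $\{1,2\}\to4$. Revise it by $\{1,4\}$. After dropping redundant rules, we get $\emptyset\to1$, $\{1\}\to2$, $\{1\}\to4$ and $\{1,2\}\to3$. The levels are $\{1\},\{2,4\},\{3\}$, as in the worked example of Meng et al. [2025].

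**Example 2.** Take the rules $\emptyset\to1$, $\emptyset\to2$ and $\{1,2,3\}\to4$, together with either $\{1\}\to3$ or $\{1,2\}\to3$. Both choices give the same backbone. Revise by $\{1\}$ and then by $\{2,3\}$. The first level becomes $\{2,3\}$ in the first case and $\{2\}$ in the second. Thus formulas can read information that the backbone omits.

## 5 A Belief Algebra as a Memory

We now make such reading repeatable, and add writing and erasing. The difficulty is that every revision creates new rules, which must not damage the stored data.

### 5.1 Registers and Stores

Partition $W$ into three sets $Z$, $D$ and $Q$.

- $Z=\{z_1,\dots,z_5\}$ is the *clock*.
- $D=R\cup\{p\}\cup\{s_0,s_1,s_2,s_3\}$. The elements of the nonempty set $R$ and the *pointer* $p$ are *registers*. The $s_i$ are *stores*.
- $Q=E+u$, with $u\notin E$, consists of the *markers*. One marker $v\in E$ is distinguished.

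The *address* of $d\in D$ is $Y_d=D-d$, except that $Y_p=R$. The only inclusions between distinct addresses are $Y_p\subset Y_s$ for the stores $s$.

We start from the presentation of $G_0$ and update it by Corollary 1. For $Y\subseteq D\cup Q$ and $q\in Q\setminus Y$, write $Y\vdash q$ if some rule $P\to q$ has $P\subseteq Y\cup Z$.

**Definition 3.** The *contents* of a register $a$ and of a store $s$ are
$$c(a)=\{q\in Q\mid Y_a\vdash q\},\qquad \mathcal F_s=\{\alpha\subseteq E\mid Y_s\cup\alpha\vdash u\}.$$

Initially $c(a)=Q$ and $\mathcal F_s=2^E$. Every revision below has $T\subseteq Z\cup D$, so the following invariant holds throughout:
$$D\vdash q\quad\text{for all }q\in Q.\tag{3}$$

**Lemma 3.** *Step 1 of Corollary 1 leaves $\vdash$ unchanged if $T$ meets $Z$. If $T=\{d\}\subseteq D$, it empties the registers and stores whose addresses omit $d$, and preserves the other contents. Adding a rule $P\to x$ changes no content in each of the following cases:*

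- *(i) $x\notin Q$;*
- *(ii) $P\setminus Z\vdash x$ already holds;*
- *(iii) $x\in E$ and $P\supseteq Y_s$ for some store $s$.*

*Proof.* Adding a clock world to a body does not affect $\vdash$. Adding $d$ to every body preserves $Y\vdash q$ if $d\in Y$, and makes it false otherwise. Cases (i) and (ii) are immediate. In case (iii), no register address contains $Y_s$, and the stores depend only on rules with head $u$. ∎

We call rules of these three kinds *idle*.

### 5.2 Two Subroutines

Let $\mathsf{push}(x)$ be revision by $\{x\}$. It puts $x$ into every body and creates the rule $\emptyset\to x$.

Let $\mathsf{add}(B)$ be revision by $B+z_1$. We use it only after $\mathsf{push}(z_1)$, with nothing but other $\mathsf{add}$s in between. At such a time, every rule except $\emptyset\to z_1$ has $z_1$ in its body, so $T=\{z_1\}$. Apart from the useless rule $\{z_1\}\to z_1$, the sole effect is to create
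$$B_{<x}+z_1\to x\qquad(x\in B).$$

The first subroutine displays the content of a register $a$ in the backbone.

> $\mathsf{fetch}(a)$: $\mathsf{push}(z_1)$; $\mathsf{add}(\{y\})$ for each $y\in D$; $\mathsf{push}(z_5),\dots,\mathsf{push}(z_1)$; $\mathsf{add}(\{y\})$ for each $y\in Y_a$.

**Lemma 4.** *$\mathsf{fetch}(a)$ changes no content. Afterwards the ranks are as follows.*

| worlds | $z_i$ | $Y_a$ | $D\setminus Y_a$ and $c(a)$ | $Q\setminus c(a)$ |
|---|---|---|---|---|
| rank | $i$ | $2$ | $6$ | $7$ |

*Proof.* Each $T$ lies in $Z$ and each new rule has its head outside $Q$, so Lemma 3 applies. At the end we have the rules $\{z_1,\dots,z_{i-1}\}\to z_i$, and $\{z_1\}\to y$ for $y\in Y_a$. Every other body contains $Z$, and these other rules include $Z\to y$ for all $y\in D$.

So steps 1 to 5 derive exactly $Z\cup Y_a$, with the stated ranks. Step 6 derives the rest of $D$ and, by definition, the markers in $c(a)$. Step 7 derives the remaining markers by (3). ∎

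Call a presentation *ready* if:

- $\mathsf{add}$ may be used;
- each rule with head $z_i$ has $z_1,\dots,z_{i-1}$ in its body;
- each rule with head in $Q$ has $z_4$ in its body;
- some world of $D$ has rank 2, and $Q$ meets at most three levels.

The presentation after $\mathsf{fetch}(a)$ is ready. The second subroutine records the displayed order of a set $C\subseteq Q$ at the address of $d\in D$.

> $\mathsf{emit}(d,C)$: $\mathsf{add}(D\cup Q)$; $\mathsf{add}(\{y\})$ for each $y\in D$; $\mathsf{add}(Y_d\cup C)$.

**Lemma 5.** *From a ready presentation, $\mathsf{emit}(d,C)$ creates the rules*
$$\{z_1\}\cup Y_d\cup C_{<q}\to q\qquad(q\in C),$$
*where $C_{<q}$ refers to the ranks before the call. Every other rule that it creates is idle.*

*Proof.* Let $Q_1,\dots,Q_j$, with $j\le3$, be the nonempty intersections of $Q$ with the levels before the call, in order. All these markers have rank at least 5.

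The first $\mathsf{add}$ gives each $q\in Q_i$ a new rule. Its body consists of $z_1$, a nonempty subset of $D$, and $Q_1\cup\dots\cup Q_{i-1}$. This rule is idle by (ii), because $q$ was already derived from worlds of smaller rank. Rules with heads outside $Q$ are idle by (i).

After the singleton $\mathsf{add}$s, all of $D$ has rank 2. The rank of $z_4$ is still at least 4, so the older rules derive no marker before step 5. The new rules therefore give $Q_i$ rank exactly $i+2\le5$. Thus all of $D$ now precedes all of $Q$, and the order within $Q$ is unchanged. The last $\mathsf{add}$ creates the displayed rules, and otherwise only rules with heads outside $Q$. ∎

### 5.3 The Instructions

**Theorem 1.** *Let $a,b$ be registers and let $s$ be a store. Each instruction below is carried out by a sequence of $O(|D|)$ revisions that does not depend on the agent's state. Contents that are not mentioned are preserved.*

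1. *$\mathsf{clear}(a)$ empties $c(a)$.*
2. *$\mathsf{move}(a,b,C)$ adds $C\cap c(a)$ to $c(b)$ if this intersection is nonempty, and adds all of $C$ otherwise. Here $\emptyset\neq C\subseteq Q$, and $u\notin C$ is required if $b=p$.*
3. *$\mathsf{insert}(s)$ adds to $\mathcal F_s$ every $\alpha$ with $c(p)\subseteq\alpha\subseteq E$. It requires $u\notin c(p)$.*
4. *$\mathsf{lookup}(s,b)$ adds $\{u,v\}$ to $c(b)$ if $c(p)\in\mathcal F_s$, and adds $\{v\}$ otherwise. It requires $b\ne p$ and $u,v\notin c(p)$.*
5. *If $v\in c(p)$, then $\mathsf{erase}(s)$ empties $\mathcal F_s$ and $c(p)$, and ends with $U_1=\{s\}$. Otherwise it changes no content and ends with $U_1=\{s,z_5\}$.*

*At no other point of these sequences does a revision put a store into $U_1$.*

*Proof.* (1) Use $\mathsf{push}(a)$. The only address that omits $a$ is $Y_a$.

(2) Use $\mathsf{fetch}(a)$; $\mathsf{emit}(b,C)$. By Lemma 4, $C_{<q}$ is empty exactly for the markers $q\in C$ that are to be added. By Lemma 5, these markers enter $c(b)$. The other rules displayed in that lemma have markers in their bodies, so they affect no register. No other register address contains $Y_b$. A store address contains $Y_b$ only if $b=p$, and then none of these rules has head $u$.

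(3) Use $\mathsf{fetch}(p)$; $\mathsf{emit}(s,Q)$. Since $u\notin c(p)$, we have $Q_{<u}=c(p)$. So we create the rule $\{z_1\}\cup Y_s\cup c(p)\to u$. It has the required effect on $\mathcal F_s$, and no other address contains $Y_s$. The displayed rules with heads in $E$ are idle by (iii).

(4) Put $\alpha=c(p)$ and use
$$\mathsf{fetch}(p);\quad \mathsf{add}(\{z_2,z_3,z_4\}\cup Y_s\cup E);\quad \mathsf{emit}(b,\{u,v\}).$$
By Lemma 4, the $\mathsf{add}$ creates redundant rules for $z_2,z_3,z_4$ and $Y_p$, together with
$$\begin{aligned}\{z_1,\dots,z_4\}\cup Y_p&\to x&&\text{for }x\in(Y_s\setminus Y_p)\cup\alpha,\\ \{z_1,\dots,z_4\}\cup Y_s\cup\alpha&\to x&&\text{for }x\in E\setminus\alpha.\end{aligned}$$
The first group is idle by (i) and (ii), and the second by (iii).

The first group fires at step 5. The second fires at step 6, because $p\in Y_s\setminus Y_p$. So the set derived by the end of step 5 is exactly $Z\cup Y_s\cup\alpha$. Step 6 derives $s$ and $E\setminus\alpha$, which includes $v$. It also derives $u$ iff $Y_s\cup\alpha\vdash u$, that is, iff $\alpha\in\mathcal F_s$. Otherwise $u$ has rank 7 by (3).

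The presentation is ready. The marker $u$ ties with $v$ if $\alpha\in\mathcal F_s$, and follows $v$ if not. The argument of (2) gives the claimed effect of $\mathsf{emit}$.

(5) Use
$$\mathsf{fetch}(p);\quad\mathsf{add}(Y_s+v);\quad\mathsf{add}(D+v);\quad\text{revise by }\{s,z_5\}.$$
The first $\mathsf{add}$ creates $Y_p+z_1\to y$ for $y\in Y_s\setminus Y_p$, so these worlds get rank 3. If $v\in c(p)$, it creates $Y_p+z_1\to v$, which is idle by (ii), and $v$ gets rank 3. Otherwise it creates $Y_s+z_1\to v$, which is idle by (iii), and $v$ gets rank 4. The rank of $s$ is still 6.

The order on $Y_s+v$ has not changed. So the second $\mathsf{add}$ repeats these rules and creates $Y_s\cup\{z_1,v\}\to s$. Now $s$ has rank 4 if $v\in c(p)$ and rank 5 otherwise, while $z_5$ has rank 5. Accordingly, the last revision has $T=\{s\}$ or $T=\{s,z_5\}$. Its new rules are idle by (i). The addresses that omit $s$ are $Y_s$ and $Y_p$, so Lemma 3 gives the claim.

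In every other revision above, $T$ is a single clock world or a single register. ∎

**Remark 1.** In $\mathsf{insert}$ and $\mathsf{lookup}$, the location $c(p)$ is supplied by the agent's state, and the formulas do not mention it. This is why a short list can reach exponentially many locations. Likewise, the state decides whether $\mathsf{erase}$ takes effect, so that instruction can occur in every round.

## 6 Computing with Repeated Evidence

Write $E=K\cup\{o,v,w\}$, where $o,v,w$ are distinct and lie outside $K$, and put $k=|K|$. Reserve two registers $t,t'\in R$, and call the other members of $R$ *data registers*.

A data register $a$ *holds* $A\subseteq K$ if $c(a)\cap(K+o)=A+o$. A store $s$ *contains* $A$ if $A+o\in\mathcal F_s$. In $G_0$, every data register holds $K$ and every store contains every subset of $K$. Below, $A$ and $B$ denote the sets held by the data registers $a$ and $b$.

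**Lemma 6.** *For every fixed $C\subseteq K$, each of the following commands is carried out by a constant number of instructions. Other data registers, and other stores except the scratch store $s_2$, are unaffected.*

- *(S1) $A:=C$.*
- *(S2) $A:=A\cup(B\cap C)$.*
- *(S3) If $B\ne\emptyset$, then $A:=\emptyset$.*
- *(S4) If $B\ne\emptyset$, then empty the store $s$.*
- *(S5) Put $A$ and its supersets into the store $s$.*
- *(S6) $B:=\emptyset$ if $s$ contains $A$, and $B:=K$ otherwise.*

*Command (S4) ends with $U_1=\{s\}$ if $B\neq\emptyset$, and with $U_1=\{s,z_5\}$ otherwise.*

*Proof.* Let $\mathsf{copy}(a,b)$ be $\mathsf{clear}(b)$; $\mathsf{move}(a,b,K+o)$. For distinct registers with $o\in c(a)$, it makes $c(b)=c(a)\cap(K+o)$. Let $\mathsf{flag}(b)$ be
$$\mathsf{copy}(b,t');\quad\mathsf{clear}(t);\quad\mathsf{move}(t',t,K+w);\quad\mathsf{move}(t,p,\{v,w\}).$$
Before the last move, $c(t)=B$ if $B\ne\emptyset$, and $c(t)=K+w$ otherwise. So $\mathsf{flag}(b)$ adds $w$ to $c(p)$, and adds $v$ iff $B\ne\emptyset$.

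Note that a move with a singleton set always adds that singleton. By Theorem 1, the following sequences have the required effects.

- (S1) $\mathsf{clear}(a)$; $\mathsf{move}(a,a,C+o)$.
- (S2) $\mathsf{move}(b,a,C+o)$.
- (S3) $\mathsf{copy}(a,p)$; $\mathsf{flag}(b)$; $\mathsf{erase}(s_2)$; $\mathsf{move}(p,p,\{o\})$; $\mathsf{copy}(p,a)$.
- (S4) $\mathsf{clear}(p)$; $\mathsf{flag}(b)$; $\mathsf{erase}(s)$.
- (S5) $\mathsf{copy}(a,p)$; $\mathsf{insert}(s)$.
- (S6) $\mathsf{copy}(a,p)$; $\mathsf{clear}(t)$; $\mathsf{lookup}(s,t)$; $\mathsf{clear}(b)$; $\mathsf{move}(t,b,K+u)$; $\mathsf{move}(b,b,\{o\})$.

In (S5) and (S6) we have $c(p)=A+o$, so the requirements of Theorem 1 hold. In (S6), the move from $t$ adds $\{u\}$ if $s$ contains $A$, and $K+u$ otherwise. ∎

**Definition 4.** A *bounded machine* is a deterministic Turing machine with one binary tape of a prescribed length. It senses the ends of the tape, starts at the left end of the all-zero tape, and runs forever. Some of its transitions are marked as *signals*.

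The size of $R$ is fixed as an absolute constant in the next proof. Hence $k=n-c_0$ for an absolute constant $c_0$, and
$$N:=\binom{k}{\lfloor k/2\rfloor}=\Theta(2^n/\sqrt n).$$

**Theorem 2.** *There is a constant $c_1$ with the following property. Let $M$ be a bounded machine with $m$ states and tape length $N$, and suppose $2^\nu\ge c_1(m+\nu)$. In time polynomial in $m+\nu$, one can compute a list of $O(m+\nu)$ formulas, each of size $O(\nu)$, that simulates $M$ in this sense.*

*When the list is repeated from $G_0$, the rounds split into consecutive finite nonempty blocks, one for each step of $M$. If the step is a signal, the last round of its block ends with $U_1=\{s_3\}$. Every other round ends with $U_1=\{s_3,z_5\}$, and $U_1=\{s_3\}$ holds at no other time.*

*Proof.* We pass through an intermediate machine $M'$ and simulate one step of $M'$ in each round.

*(Step 1) The machine $M'$.* It has $\tau$ binary tapes of length $k$, whose ends it senses. We view each tape as a subset of $K$. It also has the stores $s_0$ and $s_1$. In each step it learns whether each store contains the set on its first tape. It may then insert that set into a store, empty a store, write, move its heads, and signal. It starts with all-one tapes and full stores, and begins by clearing them.

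Name the $N$ cells of $M$ by the $\lfloor k/2\rfloor$-subsets of $K$, in lexicographic order. The machine $M'$ keeps the name of the scanned cell on a tape. It keeps the names of the cells that carry 1 in $s_0$. The names form an antichain, so inserting one name inserts no other.

To read a cell, $M'$ queries $s_0$. To write 1, it inserts the name. To write 0, it runs through all other names and copies those in $s_0$ to $s_1$. It then empties $s_0$, copies the names back, and empties $s_1$. It signals on the last step of simulating a signal of $M$. It inserts only names, and ignores the answers for sets that are not names.

Generating the first name, finding the next or previous name, recognizing the first and last names, and comparing names all take space $O(k)$. These routines do not depend on $M$. So $\tau$ is an absolute constant and $M'$ has $O(m)$ states.

*(Step 2) Boolean variables.* We use elements $\xi\in K$ as Boolean variables. The value of $\xi$ is its membership in the set $H$ held by a dedicated data register. Let $X_1,X_2$ be scratch data registers. Assignments such as $X_1:=B\cap C$ are available by (S1) and (S2).

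The following commands set $\xi$ to the truth value of "$B\cap C=\emptyset$":
$$X_1:=B\cap C;\quad X_2:=\{\xi\};\quad\text{if }X_1\ne\emptyset\text{ then }X_2:=\emptyset;\quad X_2:=X_2\cup(H\cap(K-\xi));\quad H:=X_2.$$
With $B=H$ and $C=\{\xi',\xi''\}$, this is a NOR gate. A Boolean circuit of size $g$ can therefore be evaluated with $O(g)$ commands and variables.

The next commands perform (S2) only when $\xi$ is false:
$$X_1:=H\cap\{\xi\};\quad X_2:=B\cap C;\quad\text{if }X_1\ne\emptyset\text{ then }X_2:=\emptyset;\quad A:=A\cup X_2.$$
We call this a *guarded union*.

*(Step 3) Access to tapes.* Identify worlds with $\nu$-bit numbers so that $K=\{0,\dots,k-1\}$. Keep each tape of $M'$ in a data register, and its head position $e$ in $\nu$ Boolean variables.

Let $K_i$ be the set of elements of $K$ that agree with $e$ in bit $i$. It is one of two fixed sets, selected by a variable. So two guarded unions add $B\cap K_i$, or $B\setminus K_i$, to a register. We have
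$$B\cap\{e\}=B\cap K_1\cap\dots\cap K_\nu,\qquad B-e=\bigcup_{i=1}^\nu(B\setminus K_i).$$
Hence $O(\nu)$ commands and a constant number of scratch registers compute $B\cap\{e\}$, $B-e$ and, taking $B=K$, the set $\{e\}$. We read the scanned bit by testing $B\cap\{e\}$. We write it by forming $B-e$ and applying a guarded union with $\{e\}$.

*(Step 4) One round.* Encode the control state of $M'$ with one variable per state. Complement state and position variables where necessary, so that the all-true assignment encodes the start. Then $G_0$ encodes the initial configuration of $M'$.

A round first reads the scanned bits and queries both stores by (S6). It then evaluates a circuit of size $O(m+\nu)$ that gives the actions, the next state and the next positions. Finally it performs the actions and updates the variables.

Conditional emptying is (S4). For conditional insertion, we copy the first tape to a scratch register, add all of $K$ unless insertion is wanted, and apply (S5). Inserting $K$ inserts no name, so it is harmless. The round ends with (S4) for $s_3$, applied to a register that is nonempty iff $M'$ signals. This is the only use of $\mathsf{erase}(s_3)$, so Theorem 1 gives the claims about $U_1$.

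The round uses $\tau+O(1)$ registers, which fixes $|R|$. It uses $O(m+\nu)$ Boolean variables, which fit in $K$ when $c_1$ is large enough. It has $O(m+\nu)$ commands, each made of a constant number of revisions. Every set used as evidence is a Boolean combination of a constant number of singletons and sets defined by one literal. It therefore has a formula of size $O(\nu)$. All these formulas can be written down in time polynomial in $m+\nu$. ∎

## 7 Tight Bounds and Discussion

### 7.1 Memory, Periods and Complexity

Two belief algebras are *distinguishable* if some finite sequence of formulas leads them to different beliefs. An *exact implementation* is a deterministic device that receives formulas one at a time. After each formula, it reports the beliefs of the agent that started in $G_0$. Its *memory* is the binary logarithm of the number of states it can be in between inputs.

**Theorem 3.** *For all large $n$, formulas lead from $G_0$ to $2^N$ pairwise distinguishable belief algebras that all have the same backbone. The least memory of an exact implementation, for sequences of unbounded length, is $\Theta(2^n/\sqrt n)$ bits.*

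*Proof.* Let $\mathcal B$ be any family of $\lfloor k/2\rfloor$-subsets of $K$. Starting from $G_0$, empty $s_0$ by (S4), and insert the members of $\mathcal B$ by (S1) and (S5). Then apply $\mathsf{clear}(p)$ and $\mathsf{fetch}(p)$. By Lemma 4, the resulting backbone does not depend on $\mathcal B$.

Suppose $C\in\mathcal B\setminus\mathcal B'$. Apply $A:=C$, then (S6) for $s_0$, then (S4) for $s_3$. This ends with $U_1=\{s_3,z_5\}$ for $\mathcal B$ and with $U_1=\{s_3\}$ for $\mathcal B'$.

An exact implementation must be in different states after these $2^N$ histories. Conversely, it suffices to store an index of the current belief algebra, and Lemma 2 bounds the length of that index. ∎

Under a repeated list, the sequence of belief sets at the ends of rounds is eventually periodic, since there are finitely many states. We call its least eventual period the *period*.

**Theorem 4.** *For every prior and every list, the period is $2^{O(2^n/\sqrt n)}$. For all large $\nu$, some list of $O(\nu)$ formulas of size $O(\nu)$ has period $2^{\Omega(2^n/\sqrt n)}$ from $G_0$.*

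*Proof.* The upper bound follows from Lemma 2. For the lower bound, apply Theorem 2 to a fixed machine that increments a binary counter modulo $2^N$ and signals at each overflow. Infinitely many rounds end with $U_1=\{s_3\}$, and any two of them are at least $2^N$ rounds apart. ∎

**Remark 2.** The length of this list is also optimal up to a constant factor. A list of $l$ formulas splits $W$ into at most $2^l$ classes. Every state that it reaches from $G_0$ is invariant under permutations within the classes. The subsets of $W$ form at most $(n+1)^{2^l}$ orbits, and the closure operator of Lemma 2 is determined by which orbits are closed. The period is thus at most $2^{(n+1)^{2^l}}$. Attaining Theorem 4 from $G_0$ therefore needs $l\ge\nu-O(\log\nu)$.

**Theorem 5.** *Given a finite set of variables and a list of satisfiable formulas, repeated from $G_0$, the following problems are 2-EXPSPACE-complete under polynomial-time reductions.*

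1. *Does the agent ever believe a given formula $\varphi$?*
2. *Are its beliefs at the ends of rounds eventually constant?*

*Both problems are EXPSPACE-complete if $W$ and the models of all formulas are listed explicitly.*

*Proof.* The table of $f_G$ has at most $n2^n$ bits, and Proposition 1 updates it in space $2^{O(n)}$. Formulas can be evaluated in additional polynomial space. The run enters its cycle within $2^{n2^n}$ rounds and traverses it within as many more. Simulation with a round counter therefore decides both problems within the stated bounds.

For hardness, fix a language decided in space $2^{2^{q(|\mathbf x|)}}$, where $q$ is a polynomial. Given $\mathbf x$, build a bounded machine with $O(|\mathbf x|+1)$ states that writes $\mathbf x$ and runs the decider in a binary encoding. After acceptance it signals at every second step forever. Otherwise it never signals.

Since $N\ge2^{\lfloor k/2\rfloor}$, a value of $\nu$ polynomial in $|\mathbf x|$ provides enough tape and meets the hypothesis of Theorem 2. Take $[\varphi]=\{s_3\}$. Problem 1 then has a positive answer iff $\mathbf x$ is accepted, and problem 2 has a positive answer iff $\mathbf x$ is rejected. Deterministic space classes are closed under complement, so both problems are hard.

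For a language decided in space $2^{q(|\mathbf x|)}$, the same construction works with $n$ polynomial in $|\mathbf x|$. All sets can then be listed in polynomial time. ∎

### 7.2 Discussion

The cycles depend on two features of the evidence: the formulas conflict, and they are represented by incomplete belief algebras.

**Proposition 2.**

1. *From any prior, under any infinite sequence of formulas with a common model, the belief algebra is eventually constant.*
2. *From a complete prior, under a repeated list of complete belief algebras, the state is the same at the end of every round.*

*Proof.* (1) Let $\omega$ be a common model, and consider a revision by $A\ni\omega$. Let $j$ be the number of levels among $U_1,\dots,U_{\rho(\omega)}$ that meet $A$. The new rules of Corollary 1 derive $\omega$ by step $j$. So $\rho(\omega)$ never increases, and it decreases whenever $A$ misses $U_1$.

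From some point on, therefore, each $A$ meets $U_1$, and the new first level is $U_1\cap A$. So $U_1$ is eventually a fixed set $T$. After that, Proposition 1 gives $f(X)=T$ for $X\supseteq T$, while every other $f(X)$ can only grow. Since $W$ is finite, $f$ stabilizes.

(2) On complete belief algebras, $\bullet$ orders worlds by the evidence and breaks ties by the old order [Meng et al., 2025, Section 6]. After any round, two worlds are ordered by the last item in the list that separates them, or by the prior if no item does. ∎

Part (2) is the familiar behaviour of lexicographic revision [Nayak, 1994]. It applies to our own lists once each $G_A$ is replaced by $\operatorname{Com}(G_A)$, since $G_0$ is complete. This replacement keeps the backbone of every piece of evidence, and yet it reduces the period in Theorem 4 to 1.

Definiteness still guarantees that agents with equal belief algebras stay aligned. Theorem 3 shows how far equal backbones fall short of this guarantee. It also shows that no data structure can give an exact implementation with memory subexponential in $n$ on unbounded sequences. These are worst-case asymptotic statements. We have not optimized $c_0$, and the theorem does not exclude efficient algorithms for short sequences.

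## 8 Conclusion

We asked how much of a belief algebra is used when an initially ignorant agent applies definite revision to ordinary formulas. Measured in bits, and up to a constant factor, the answer is all of it. Formulas can operate the structure outside the backbone as an addressable memory. As a result, short repeated lists can produce triply exponential periods, and predicting their effect is 2-EXPSPACE-complete.

Two questions remain open. One is whether similar behaviour arises from restricted evidence, such as literals or short clauses. The other is to determine the leading constants in Theorems 3 and 4.
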